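# RUNGE APPROXIMATION FOR ORTHOTROPIC AND ANALYTIC ANISOTROPIC $p$-LAPLACIANS WITH $p>2$, AND SOLVABILITY OF A VECTOR OPTIMIZATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove Runge's theorem for strongly monotone equations $\operatorname{div}a(x,\nabla y)=f$ with exponent $p>2$, in every dimension $n\ge2$. Up to a bounded measurable term, the flux $a$ is assumed to be the gradient of either the orthotropic energy $\frac1p\sum|\eta_i|^p$ or an arbitrary $p$-homogeneous energy $W(x,\eta)$ which, for $\eta\ne0$, is real-analytic with positive definite Hessian in $\eta$. Unique continuation is not used, and it may fail for the linearized equations. We apply the result to the state-constrained vector optimization problem of Kogut, Manzo and Nechay. For a sufficiently integrable source and an interior constraint region with connected complement, we find the exact threshold for the state tolerance above which efficient solutions exist for all large control bounds.

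*Key words and phrases:* Runge approximation, orthotropic $p$-Laplacian, approximate controllability, state constraints, efficient solution.

*2020 Mathematics Subject Classification.* Primary 35J92, 93B05. Secondary 49J20, 90C29.

## 1. INTRODUCTION

The purpose of this paper is to decide when a state-constrained control problem for a quasilinear elliptic equation has admissible pairs. Kogut, Manzo and Nechay [5, Theorem 5.6] reduce the existence of efficient solutions to this property, which they call regularity. In their model problem [5, Section 8], a Neumann control must keep a solution of the orthotropic equation

$$\sum_{i=1}^n\partial_i\big(|\partial_iy|^{p-2}\partial_iy\big)=f\quad\text{in }\Omega\tag{1.1}$$

uniformly close to a target on a subdomain $\mathcal D$. They point out an admissible pair when the target itself solves (1.1) in $\Omega$. In general regularity remains an assumption. Behind it lies a question of Runge type: can every solution near $\overline{\mathcal D}$ be approximated by solutions in $\Omega$?

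For linear elliptic equations, Lax [8] and Malgrange [9] showed that the Runge property is dual to unique continuation. The latter can fail for rough coefficients when $n\ge3$ (Miller [10]). A class of semilinear equations is treated in [17]. For equations of $p$-Laplace type the question was recorded as open in [3]. The closest result known to us is the recent preprint [16]. It proves Runge's theorem for the isotropic equation $\operatorname{div}(|\nabla y|^{p-2}\nabla y)=0$ by reducing it to a local approximation across a piece of a sphere. We claim no novelty for that equation.

Equation (1.1) is not rotation invariant, and its degeneracy is of a different kind, as the following example shows. For $p>2$ its linearization at $y=x_1$ is $\partial_1^2v=0$. Take two disjoint closed balls centred on the $x_1$-axis. The function equal to $0$ near one and to $1$ near the other solves the linearized equation, but it is not a limit of global solutions. Thus the linear Runge property fails even at an affine state.

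We show that the nonlinear Runge property holds nevertheless. We prove it for $p>2$, both for (1.1) and for all real-analytic elliptic $p$-homogeneous energies, with variable coefficients and without any symmetry. In both cases we allow a source term and any bounded measurable perturbation of the flux that preserves strong monotonicity (Theorem 7.2). Under a connectedness condition, the approximation can be produced by a Neumann control on an arbitrarily small open part of the boundary (Theorem 8.1). For interior constraint regions with connected complement and sufficiently integrable sources, this decides the regularity of the problem of [5] for large control bounds, except at one value of the tolerance (Theorem 8.2).

The proof uses the fact that, for $p>2$, a large gradient means a large conductivity. We construct oscillating waves which are exponentially small on one side of a curved front and grow exponentially on the other. Around such a wave, bounded perturbations are transported, with negligible diffusion. Boundary values prescribed deep inside the wave therefore reappear on its front.

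Several ingredients are borrowed. Controlling a system near a specially built large solution is the idea of Coron's return method [2]. Our waves descend from the plane waves of Wolff [15] and the separable solutions of Krol' [6]. We use Whitham's modulation ansatz [14], truncated at an order proportional to the frequency as in analytic WKB theory [11]. We also use Stampacchia's truncation [12] and the sweeping argument of the Holmgren–John theorem [4].

The paper is arranged as follows. Section 2 states the optimization problem, Section 3 collects classical estimates, and Section 4 lists the assumptions. Section 5 proves the transport property, and Section 6 constructs the waves. Section 7 contains the approximation theorems, and Section 8 applies them to control and vector optimization.

## 2. PROBLEM SETTING AND NOTATION

Throughout, $n\ge2$, $p>2$ and $q=p/(p-1)$. The field $a(x,\eta)$ is defined for $x$ in an open set $\Omega_0\subset\mathbb R^n$, and $\mathcal Ay=\operatorname{div}a(x,\nabla y)$. Solutions are weak solutions in $W^{1,p}_{\rm loc}$. We write $W_c^{-1,q}(G)$ for the elements of $W^{-1,q}(\mathbb R^n)$ with compact support in $G$, and $A[\ell,m]=A\ell\cdot m$. Positive constants $c,C$ may change from line to line, and $\asymp$ denotes two-sided comparability.

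Let $\Omega\Subset\Omega_0$ be a Lipschitz domain. Let $\Gamma\subset\partial\Omega$ be nonempty and relatively open, and let $\mathcal D\Subset\Omega$ be nonempty and open. Given $f\in L^q(\Omega)$, $v^*\in L^q(\partial\Omega)$, $\xi\in L^p(\mathcal D)$ and $\alpha,\beta>0$, consider the pairs $(u,y)\in L^q(\partial\Omega)\times W^{1,p}(\Omega)$ such that

$$\int_\Omega\big(a(x,\nabla y)\cdot\nabla\varphi+f\varphi\big)=\int_{\partial\Omega}u\varphi\qquad\forall\,\varphi\in W^{1,p}(\Omega),\tag{2.1}$$

$$u=v^*\text{ on }\partial\Omega\setminus\Gamma,\qquad\|u-v^*\|_{L^q(\partial\Omega)}\le\alpha,\qquad|y-\xi|\le\beta\text{ a.e. in }\mathcal D.\tag{2.2}$$

Denote the set of these pairs by $\Xi$. The problem is to minimize

$$I(u,y)=\sum_{i=1}^n|\partial_iy|\in L^p(\Omega)\tag{2.3}$$

over $\Xi$ with respect to the cone $\Lambda$ of nonnegative functions. The problem of [5, Section 8] is the case of equation (1.1) with $\Gamma=\partial\Omega$.

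**Definition 2.1** (cf. [5]). For given data, the problem is *regular* if $\Xi\neq\emptyset$. A pair $(u,y)\in\Xi$ is *$\Lambda_w$-efficient* if $I(u,y)$ is a $\Lambda$-minimal element of the weak closure of $I(\Xi)$.

## 3. PRELIMINARIES

Let $G$ be a bounded open set and let $a$ be a Carathéodory field with

$$a(x,\eta)\cdot\eta\ge c|\eta|^p-C,\qquad|a(x,\eta)|\le C(1+|\eta|)^{p-1}.\tag{3.1}$$

We use the following classical estimates [7, 13].

**(P1)** Solutions of $\mathcal Aw=f\in L^s$, $s>\max(1,n/p)$, satisfy interior Hölder and $W^{1,p}$ bounds in terms of $\|w\|_{L^p}$ and $\|f\|_{L^s}$.

**(P2)** If $\mathcal Aw=0$ and $w\le l$ in $B_{2r}$, then $\sup_{B_r}(l-w)\le C\big(\inf_{B_r}(l-w)+r\big)$.

**(P3)** Let $G$ be Lipschitz, let $x_0\in\partial G$, and let $w$ be a bounded solution of $\mathcal Aw=0$ in $G\cap B_r(x_0)$. If $(w-l)_+$, extended by zero, belongs to $W^{1,p}_{\rm loc}(B_r(x_0))$, then
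$$(w-l)_+(x)\le C\big(|x-x_0|/r\big)^{c}\big(\sup(w-l)_++r\big).$$

Suppose in addition that

$$\big(a(x,\eta)-a(x,\zeta)\big)\cdot(\eta-\zeta)\ge c|\eta-\zeta|^p.\tag{3.2}$$

Then the Dirichlet problem is uniquely solvable and the comparison principle holds. Moreover,

$$\|w_1-w_2\|_{W^{1,p}(G)}^{p-1}\le C\|\mathcal Aw_1-\mathcal Aw_2\|_{W^{-1,q}(G)}\qquad\text{if }w_1-w_2\in W_0^{1,p}(G).\tag{3.3}$$

The constant does not depend on the size of $w_1,w_2$. On a Lipschitz domain, the Neumann problem with compatible data is solvable, and the analogous estimate holds in terms of the norm of $W^{1,p}(G)^*$ for functions with equal means. Finally, by (P1) and (3.2), a locally bounded sequence of solutions of $\mathcal Aw=0$ has a subsequence converging to a solution, locally uniformly and in $W^{1,p}_{\rm loc}$.

## 4. THE MAIN ASSUMPTIONS

From now on $a$ is a Carathéodory field satisfying the conditions below, with constants uniform on compact subsets of $\Omega_0$.

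**(A1)** We are given $a_0=\nabla_\eta W$, where either

- (a) $W(\eta)=\frac1p\sum_i|\eta_i|^p$, or
- (b) $W(x,\eta)$ is positively $p$-homogeneous in $\eta$, and on $\Omega_0\times(\mathbb R^n\setminus\{0\})$ it is real-analytic with positive definite Hessian $D^2W=D^2_\eta W$.

**(A2)** $|a(x,\eta)-a_0(x,\eta)|\le C$ for all $\eta$.

**(A3)** Inequality (3.2) holds.

These conditions imply (3.1) locally. They are preserved when a bounded field depending only on $x$ is added to $a$, and when $a(x,\eta)$ is replaced by $-a(x,-\eta)$.

**Example 4.1.** Case (b) contains the $p$-Laplacians of all analytic Riemannian and strongly convex Finsler metrics. In both cases one may take
$$a(x,\eta)=a_0(x,\eta)+\frac{M(x)\eta}{\max\{1,M(x)[\eta,\eta]^{1/2}\}},$$
where $M$ is any bounded, measurable, symmetric, uniformly elliptic matrix. The linearization at a constant is then $\operatorname{div}(M\nabla v)=0$, which may lack unique continuation [10].

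**Lemma 4.2.** *Put $\sigma=a_0(x,\eta+\zeta)-a_0(x,\eta)$, $e=\sigma\cdot\zeta$ and $A=D^2W(x,\eta)$. Then, locally uniformly in $x$,*
$$A[\zeta,\zeta]+|\zeta|^p\le Ce,\qquad|\sigma-A\zeta|\le Ce^{1/q}.$$

*Proof.* In case (b), $e\asymp(|\eta|+|\zeta|)^{p-2}|\zeta|^2$, which gives the first inequality. If $|\zeta|\ge|\eta|/2$, then $|\sigma-A\zeta|\le C|\zeta|^{p-1}\le Ce^{1/q}$. Otherwise Taylor's formula gives $|\sigma-A\zeta|\le C|\eta|^{p-3}|\zeta|^2\le Ce/|\eta|$, while $e^{1/p}\le C|\eta|$. In case (a), apply this argument to each coordinate. ∎

## 5. TRANSPORT OF BOUNDARY VALUES

A *tube* is a bi-Lipschitz image $O\Subset\Omega_0$ of a cylinder $(-1,s_1)\times\{t\in\mathbb R^{n-1}:|t|<t_1\}$, where $s_1,t_1>0$. We use $(s,t)$ as coordinates. The point $(0,0)$ is the *centre* and the face $s=-1$ is the *entrance*. The parameter $k$ runs through a sequence tending to $\infty$ and is often omitted from the notation.

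**Definition 5.1.** Lipschitz functions $U_k$ form a *wave* in $O$ if there are positive Lipschitz functions $z=z_k$ on $\overline O$ such that
$$A=D^2W(x,\nabla U_k),\qquad J=A\nabla z,\qquad\kappa=\frac{J\cdot\nabla z}{kz}\ge0$$
have the following properties for large $k$, with constants independent of $k$.

**(W1)** $z|A|\le C$ and $|\nabla z|\le Ckz$. Moreover, $k^{-1}\log z$ converges uniformly to a function having the sign of $s$.

**(W2)** $|\operatorname{div}J|\le C_0\kappa$.

**(W3)** Let $\psi$ be of class $C^2$ in $(s,t)$, with $\partial_s\psi>0$ on $\overline O$. Then there are $c_0>0$ and uniformly bounded fields $Y=Y_k$ such that $J\cdot\nabla\psi\ge c_0\kappa+\operatorname{div}(zAY)$ in distributions.

**(W4)** For every $K>0$ and $\chi\in W_0^{1,2}(O)$, with $Z=\min(1,Kz)$ and $C$ independent of $K$,
$$\int\frac Zz\chi^2\le\frac Ck\int\frac Zz\kappa\chi^2+\frac C{k^2}\int ZA[\nabla\chi,\nabla\chi].$$

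The next lemma says that a wave carries an upper bound from the entrance to the front $s=0$.

**Lemma 5.2.** *Let $U_k$ be a wave in $O$. Let $v_k\in W^{1,p}(O)$ and the fields $H_k$ be uniformly bounded in $L^\infty$, and let*
$$\operatorname{div}\big(a_0(x,\nabla U_k+\nabla v_k)-a_0(x,\nabla U_k)\big)=\operatorname{div}H_k\quad\text{in }O.\tag{5.1}$$
*Suppose that $v_k\le l_0$ on the entrance and $v_k\to v$ a.e. in $\{s>0\}$. Then for each $\delta>0$ the function $(v-l_0-3\delta)_+$, extended by zero to $\{s\le0\}$, is of class $W^{1,p}$ near the centre.*

*Proof.* Put $\psi=l_0+\delta(s+1)+C_1(|t|^2+s_+^3)$, with $C_1$ so large that $\psi\ge v_k$ on $\partial O$ for all $k$. Take $c_0$ and $Y$ from (W3), and let $\nu=2C_0/c_0$. For $l\ge0$ define
$$\varphi=(v_k-\psi-l)_+\in W_0^{1,p}(O),\qquad T=\frac{\exp(\nu\varphi)-1}{\nu},\qquad\Psi=\frac{T-\varphi}{\nu}.$$
Write $T'=\exp(\nu\varphi)$. Then $1\le T'\le C$, $\varphi\le T\le C\varphi$, $\nabla\Psi=T\nabla\varphi$ and $\varphi^2/2\le\Psi\le T/\nu$.

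Let $K=\exp(\gamma k)$, where $\gamma>0$ will be chosen later. Set
$$Z=\min(1,Kz),\qquad O_1=\{Kz<1\},\qquad O_2=O\setminus O_1,\qquad d\mu=\frac Zz\,dx,\qquad m(l)=\mu(\{\varphi>0\}).$$
We shall estimate the quantities
$$\mathcal E=\int Z\big(A[\nabla\varphi,\nabla\varphi]+|\nabla\varphi|^p\big),\qquad\mathcal H=k\int_{O_2}\kappa\varphi^2\,d\mu,\qquad\mathcal T=\int_O\kappa T\,d\mu.$$
All constants below are independent of $k,l,\gamma$, provided $k$ is large depending on $\gamma$.

*Step 1. The energy inequality.* Let $\sigma,e$ be as in Lemma 4.2, with $\eta=\nabla U_k$ and $\zeta=\nabla v_k$. Testing (5.1) with $ZT$ gives
$$\int_{\{\varphi>0\}}ZT'e+K\int_{O_1}TJ\cdot\nabla v_k=\int_{\{\varphi>0\}}ZT'(\sigma\cdot\nabla\psi+H_k\cdot\nabla\varphi)+K\int_{O_1}T(H_k-\sigma+A\nabla v_k)\cdot\nabla z.$$
By Lemma 4.2 and (W1),
$$|\sigma|\le C(e/z)^{1/2}+Ce^{1/q},\qquad|\nabla\varphi|\le C+Ce^{1/p},\qquad|\sigma-A\nabla v_k|\le Ce^{1/q}.$$
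On $O_1$ we have $K|\nabla z|\le CkZ$, and $k^pZ\le Z/z$ for large $k$. By Young's inequality the right-hand side is at most $\frac12\int_{\{\varphi>0\}}Ze+C(m(l)+1)$. Lemma 4.2 also gives $\mathcal E\le C\int_{\{\varphi>0\}}Ze+C(m(l)+1)$. Hence
$$c\,\mathcal E+K\int_{O_1}J\cdot\nabla\Psi+K\int_{O_1}TJ\cdot\nabla\psi\le C(m(l)+1).\tag{5.2}$$

*Step 2. The outflow term.* For $0\le\chi\in W_0^{1,1}(O)$ put $\mathcal B(\chi)=K\int_{O_1}\operatorname{div}(\chi J)$. Approximate the indicator of $O_1$ by nonincreasing Lipschitz functions of $z$ and integrate by parts. Since $J\cdot\nabla z\ge0$, we get $\mathcal B(\chi)\ge0$. By (W2),
$$K\int_{O_1}J\cdot\nabla\Psi\ge\mathcal B(\Psi)-\frac{c_0}2\mathcal T.\tag{5.3}$$
The integral of $\operatorname{div}(\chi JZ/z)$ vanishes, so
$$\mathcal B(\chi)=\int_{O_2}\big(k\kappa\chi-J\cdot\nabla\chi-\chi\operatorname{div}J\big)\,d\mu.$$
Take $\chi=\varphi^2/2$ and use $|J\cdot\nabla\varphi|^2\le k\kappa zA[\nabla\varphi,\nabla\varphi]$. This gives
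$$\mathcal B(\Psi)\ge\mathcal B(\varphi^2/2)\ge\Big(\frac12-\frac Ck\Big)\mathcal H-(\mathcal H\mathcal E)^{1/2}.$$
Consequently
$$\mathcal H\le C\big(\mathcal B(\Psi)+\mathcal E\big).\tag{5.4}$$

*Step 3. The drift term.* Test (W3) with $TZ/z$ and subtract the integral over $O_2$. As $|J|^2\le Ck\kappa$, we obtain
$$\begin{aligned}K\int_{O_1}TJ\cdot\nabla\psi&\ge c_0\mathcal T-\int ZT'A[Y,\nabla\varphi]+\int_{O_2}TJ\cdot(Y-\nabla\psi)\,d\mu\\&\ge c_0\mathcal T-Cm(l)^{1/2}(\mathcal E+\mathcal H)^{1/2}.\end{aligned}$$
Together with (5.2)–(5.4), this yields
$$\mathcal E+\mathcal T\le C(m(l)+1).\tag{5.5}$$

*Step 4. Iteration.* Apply (W4) to $\chi=\min(\varphi,L/k)$, where $L\ge1$. We find
$$L^2m(l+L/k)\le C(L\mathcal T+\mathcal E)\le CL(m(l)+1).$$
Fix $L$, independent of $\gamma$, so that $m(l+L/k)\le\frac12(m(l)+1)$. Now choose $\gamma=\delta/(2L)$. Since $m(0)\le K|O|$, for large $k$ we have
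$$m(\delta)\le1+2^{-\lfloor\delta k/L\rfloor}\exp(\gamma k)|O|\le2.$$

By (W1), there is $s_0>0$ such that $Z=1$ on $\{s>-s_0\}$ for large $k$. Thus (5.5) shows that $(v_k-\psi-\delta)_+$ is bounded in $W^{1,p}(\{s>-s_0\})$. On $\{-s_0<s<0\}$ the density $1/z$ of $\mu$ tends to infinity locally uniformly, so these functions tend to zero in measure there. Hence $(v-\psi-\delta)_+$, extended by zero, is of class $W^{1,p}$. It remains to note that $\psi+\delta<l_0+3\delta$ near the centre. ∎

We now describe the configurations to which the lemma will be applied.

**Definition 5.3.** Let $B\Subset\Omega_0$ be a ball. A *screen* in $B$ consists of closures of Lipschitz domains $S\subset E\subset B$, a compact set $\Sigma\subset\partial E$, a Lipschitz map $\pi:\partial S\to\partial E$, and Lipschitz functions $U_k$ on $\overline B$. With $V=\overline{E\setminus S}$, we require the following.

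**(S1)** In $B\setminus S$, $\operatorname{div}a_0(x,\nabla U_k)$ is the divergence of a uniformly bounded field. Also, $U_k\to0$ uniformly on compact subsets of $\overline B\setminus(V\cup\operatorname{int}S)$.

**(S2)** The map $\pi$ is the identity on $\partial E\cap S$, and $\Sigma\supset\partial E\cap S\cap V$. The set $\Sigma$ is porous in $\partial E$: for small $r$, each ball of radius $Cr$ centred on $\partial E$ contains a ball of radius $r$ centred on $\partial E$ and missing $\Sigma$.

**(S3)** Let $x\in\partial E\setminus(S\cup\Sigma)$ and $\varepsilon>0$. Then $x$ is the centre of a tube $O\subset B\setminus S$ in which $U_k$ is a wave and $O\setminus E=\{s>0\}$. Its entrance lies in $\partial S$ and is mapped by $\pi$ into $B_\varepsilon(x)$.

**Lemma 5.4.** *Given a screen, let $y$ be Lipschitz on $\overline B$ with $\mathcal Ay=0$ in $B\setminus E$. Then there are $w_k\in W^{1,p}(B)$ with $\mathcal Aw_k=0$ in $B\setminus S$ such that, along a subsequence, $w_k\to y$ in $W^{1,p}_{\rm loc}(B\setminus E)$.*

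*Proof.* Choose a Lipschitz function $g$ equal to $y$ on $\partial B$ and to $y\circ\pi$ on $\partial S$. Let $w_k$ solve the Dirichlet problem in $B\setminus S$ with data $U_k+g$, and put $w_k=U_k+g$ on $S$.

By (S1) and (A2), $v_k=w_k-U_k$ satisfies (5.1) in $B\setminus S$ with uniformly bounded $H_k$. For $l\ge\|g\|_\infty$, testing with $(v_k-l)_+$ gives
$$\int_{\{v_k>l\}}|\nabla v_k|^p\le C|\{v_k>l\}|,$$
and the same holds for $-v_k$. By Stampacchia's iteration [12], the $v_k$ are uniformly bounded. So a subsequence of $w_k$ converges in $G=B\setminus E$, locally uniformly and in $W^{1,p}_{\rm loc}$, to a bounded solution $v$.

We claim that $d=v-y$ tends to zero at every $x\in\partial G\setminus\Sigma$. If $x\in\partial B\cup S$, this follows from (S1), (S2) and (P3), applied to $\pm w_k$ uniformly in $k$. Otherwise use a tube from (S3). On its entrance $v_k=g\le y(x)+C\varepsilon$. Lemma 5.2 and (P3) give $\limsup_{x'\to x}v(x')\le y(x)+C\varepsilon+3\delta$, with $\varepsilon,\delta$ arbitrary. The opposite inequality follows by changing signs.

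Let $l=\limsup_{x\to\partial G}d(x)$ and suppose that $l>0$. By comparison, $d\le l$ in $G$. Since $y$ is Lipschitz, $d$ solves an equation with the structure (3.1). Choose $x_j\to\Sigma$ with $d(x_j)\to l$, and put $r_j=\operatorname{dist}(x_j,\partial E)$.

By porosity, within distance $Cr_j$ of $x_j$ there is a boundary ball of radius $r_j$ on which $d$ has zero boundary values. Apply (P3) to $(d-l/4)_+$ in this ball. It gives a point $x_j'\in G$ with
$$d(x_j')\le l/2,\qquad|x_j-x_j'|\le Cr_j,\qquad\operatorname{dist}(x_j',\partial G)\ge cr_j.$$
As $G$ is Lipschitz, $x_j$ and $x_j'$ are joined by a Harnack chain of bounded length. Then (P2) gives $l/2\le C(l-d(x_j)+r_j)\to0$, a contradiction. Hence $d\le0$ by comparison. Likewise $d\ge0$. ∎

## 6. EXISTENCE OF SCREENS

We begin with two identities behind all the constructions.

**Lemma 6.1.** *Let $W$ be a $p$-homogeneous $C^2$ function of $\eta$, let $\ell,m$ be vectors, and let $P_0,P_1,P_2\in\mathbb R$. Put*
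$$\eta=P_0\ell+P_1m,\quad\dot\eta=P_1\ell+P_2m,\quad A=D^2W(\eta),\quad\epsilon=A[\ell,\eta]+A[m,\dot\eta].$$
*Then*
$$A[m,m](P_1^2-P_0P_2)=p(p-1)W(\eta)-P_0\epsilon,\tag{6.1}$$
$$A[m,m]\,\nabla W(\eta)\cdot\dot\eta+pA[\ell,m]W(\eta)=\frac{\epsilon A[m,\eta]}{p-1}.\tag{6.2}$$

*Proof.* Expanding Euler's identity $A[\eta,\eta]=p(p-1)W$ gives (6.1). Also
$$(p-1)\nabla W\cdot\dot\eta=A[\eta,\dot\eta]=P_1\epsilon-A[\ell,m](P_1^2-P_0P_2).$$
Multiply by $A[m,m]$ and use (6.1). ∎

In the next two lemmas, $B\Subset\Omega_0$ and $Q$ are open balls and $x_0\in B\cap\partial Q$.

**Lemma 6.2.** *In case* (A1)(b) *there is a screen in $B$ with $x_0\in\operatorname{int}E$ and $S\subset Q$.*

*Proof.* Choose coordinates so that $x_0=0$ and $e_n$ is the inner normal of $Q$.

*Step 1. A plane wave.* Freeze $W$ at $x=0$. Let $\ell=\lambda e_n$ with $\lambda>0$, and $m=e_1+\mu e_n$. The function $\exp(\ell\cdot x)P(m\cdot x)$ solves the frozen equation if
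$$\mathcal R_0(P,\lambda,\mu):=A[\ell,\eta]+A[m,\eta']=0,\qquad\eta=P\ell+P'm,\quad A=D^2W(0,\eta).$$
Impose $P(0)=0$ and $P'(0)=1$. Let $\vartheta$ be the polar angle of $\eta$ in the $(e_1,e_n)$-plane. Lemma 6.1 gives
$$\vartheta'=\frac{\lambda p(p-1)W}{A[m,m]|\eta|^2}>0,\qquad(\log W)'=-p\frac{A[\ell,m]}{A[m,m]}.$$
With $e_\vartheta=e_1\cos\vartheta+e_n\sin\vartheta$, define the positive definite matrix
$$M=\int_0^{2\pi}\frac{D^2W(0,e_\vartheta)}{p(p-1)W(0,e_\vartheta)}\,d\vartheta.$$
One full turn of $\eta$ takes the time $t_*=M[m,m]/\lambda$ and multiplies $\eta$ by $\rho_*=\exp(-M[e_n,m])$. There is a pair $(\lambda_0,\mu_0)$ with $t_*=\rho_*=1$. The corresponding profile $P^0$ is smooth and $1$-periodic.

The differential of $(\lambda,\mu)\mapsto(t_*,\rho_*)$ is triangular and invertible. Since $(P,P')(t_*)=(0,\rho_*)$, the differential of $(\lambda,\mu)\mapsto(P(1),P'(1))$ at $(\lambda_0,\mu_0)$ is invertible too. Let $\mathbb T=\mathbb R/\mathbb Z$. It follows that the differential
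$$\mathcal L:\{P\in C^4(\mathbb T):P(0)=P'(0)=0\}\times\mathbb R^2\to C^2(\mathbb T)$$
of $\mathcal R_0$ at $X^0=(P^0,\lambda_0,\mu_0)$ is an isomorphism. Indeed, one solves the linear initial value problem, and exactly one choice of the two parameters makes the solution periodic.

*Step 2. Bending the front.* Fix $\gamma_0>0$, large depending on $\lambda_0$ and the radius of $Q$. We seek
$$U=\exp(k\Phi(x))P(x,k\Theta(x)),\qquad\Phi=-\gamma_0|x'|^2+\int_0^{x_n}\lambda,\qquad\Theta=x_1+\int_0^{x_n}\mu.$$
Here $x=(x',x_n)$, and $X=(P(x,\tau),\lambda(x),\mu(x))$ is a polynomial in $x$ of degree at most $N$, with $P(x,0)=0$ and $P_\tau(x,0)=1$. Put $D=\nabla\Phi+\nabla\Theta\,\partial_\tau+k^{-1}\nabla_x$. Then
$$\operatorname{div}a_0(x,\nabla U)=k^p\exp\big((p-1)k\Phi\big)\,\mathcal R(X)\big|_{\tau=k\Theta},\tag{6.3}$$
where
$$\mathcal R(X)=\sum_{i,j}W_{\eta_i\eta_j}(x,DP)D_iD_jP+k^{-1}\sum_iW_{\eta_ix_i}(x,DP).$$

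For small $\varepsilon>0$ let $R=(\varepsilon,\dots,\varepsilon,\varepsilon^2)$ and $N=\lfloor\varepsilon^3k\rfloor$. On power series in $x$ with coefficients in $\mathbb R$ or in one of the Banach algebras $C^i(\mathbb T)$, use the norm
$$\|g\|=\sum_{j\ge0}\frac1{j!}\max_{|\nu|=j}R^\nu\|\partial_x^\nu g(0)\|.$$
It is submultiplicative by Leibniz's rule. It dominates the supremum over the complex set $\sum|x_i|/R_i\le1$. For polynomials of degree at most $N$, the definition gives
$$\|x_i\|\le\varepsilon,\qquad\|k^{-1}\partial_ig\|\le\varepsilon\|g\|,\qquad\Big\|\partial_i\int_0^{x_n}g\Big\|\le\varepsilon\|g\|\quad(\text{the last for }i<n).\tag{6.4}$$

The function $W$ is analytic near the compact curve $(0,\eta(\tau))$ of Step 1. Substitution into its derivatives is therefore an analytic map of these Banach algebras near that curve, with bounds independent of $\varepsilon$ and $k$. By (6.4), for large $k$ both $\mathcal R-\mathcal R_0$ and its differential are $O(\varepsilon)$ on a fixed ball about $X^0$. Consequently
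$$\mathcal R(X)=\mathcal L(X-X^0)+\mathcal N(X),$$
where $\mathcal L$ acts on each coefficient, $\|\mathcal N(X^0)\|\le C\varepsilon$, and $\mathcal N$ has Lipschitz constant at most $C(\varepsilon+r)$ on the ball of radius $r$.

Let $\Pi$ be truncation to degree $N$, which has norm one. Fix $r$ small, and then $\varepsilon$ small. The map $X\mapsto X^0-\mathcal L^{-1}\Pi\mathcal N(X)$ is a contraction of that ball. Its fixed point $X_k$ satisfies $\Pi\mathcal R(X_k)=0$ and $\|\mathcal R(X_k)\|\le C$. Hence
$$\|\mathcal R(X_k)(x,\cdot)\|_{C^2(\mathbb T)}\le C2^{-N}\qquad\text{for }\textstyle\sum|x_i|/R_i\le\frac12.\tag{6.5}$$
On this fixed neighbourhood, Cauchy's estimates bound each $x$-derivative of $X_k$ uniformly in $k$.

*Step 3. The weight and the drift.* Now put $\ell=\nabla\Phi_k$, $m=\nabla\Theta_k$ and $\eta=P\ell+P_\tau m$. The vectors $\ell,m$ are uniformly independent, and $|\eta|\asymp1$. Define
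$$z=\big(k\exp(k\Phi_k)\big)^{2-p}\,W(x,\eta)^{(2-p)/p}\big|_{\tau=k\Theta_k}.$$
Then $zA$ is uniformly bounded and elliptic, $|\nabla z|\asymp kz$, and $\kappa\asymp k$. Moreover, $J=k\,\mathbf j(x,k\Theta_k)$, where
$$\mathbf j=(2-p)W^{(2-p)/p}\,D^2W(x,\eta)\Big(\ell+\frac{(\log W)_\tau}{p}m\Big)+O(k^{-1}).$$
By (6.5), the quantity $\epsilon$ of Lemma 6.1 is $O(k^{-1})$. So (6.2) gives $\mathbf j\cdot m=O(k^{-1})$. These error bounds hold in $C^1(\mathbb T)$. It follows that $\mathbf j\cdot\ell\le-c$ and
$$\operatorname{div}J=k\operatorname{div}_x\mathbf j+k^2\partial_\tau(\mathbf j\cdot m)=O(k).$$
This proves (W2), and (W4) follows from $\kappa\asymp k$.

Let $\bar{\mathbf j}=\int_0^1\mathbf j\,d\tau$. Along a subsequence, $\Phi_k\to\Phi_\infty$ and $\bar{\mathbf j}\to\mathbf j_\infty$ smoothly, with $\mathbf j_\infty\cdot\nabla\Phi_\infty<0$. For $\psi\in C^2$, the function $g(x,\tau)=\int_0^\tau(\mathbf j-\bar{\mathbf j})\cdot\nabla\psi$ is periodic in $\tau$, and
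$$J\cdot\nabla\psi=k\,\bar{\mathbf j}\cdot\nabla\psi+\operatorname{div}\big(g(x,k\Theta_k)\,m/|m|^2\big)+O(1).$$
Since $zA$ is uniformly elliptic, (W3) holds in every smooth tube whose $s$-lines are positively oriented trajectories of $\mathbf j_\infty$.

*Step 4. The screen.* Let $\lambda_*=\partial_n\Phi_\infty(0)\in[\lambda_0/2,2\lambda_0]$ and $\gamma_*=\gamma_0/\lambda_*$. For small $\delta>0$, add $\lambda_*\delta$ to $\Phi_k$ and $\Phi_\infty$. This only multiplies $U$ and $z$ by constants. On the box $\mathcal K=\{\gamma_*|x'|^2<9\delta,\ -3\delta<x_n<2\delta\}$ we then have
$$\Phi_\infty=\lambda_*(\delta+x_n-\gamma_*|x'|^2)+O(\delta^{3/2}).$$
Put
$$S=\{\gamma_*|x'|^2\le4\delta,\ \delta\le x_n\le2\delta\},\qquad V=\{x\in\mathcal K:\Phi_\infty\ge0,\ x_n\le\delta\},\qquad E=S\cup V.$$
Thus $E$ is a cylinder with a smooth cap attached to its base, and $0\in\operatorname{int}E$. For small $\delta$ we have $\mathcal K\Subset B$, and $S\subset Q$ by the choice of $\gamma_0$. Let $\Sigma=V\cap\{\Phi_\infty=0,\ x_n=\delta\}$ be the rim of the cap. It is porous in $\partial E$.

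Take $U_k=\chi U$, where $0\le\chi\in C_c^\infty(\mathcal K)$ equals $1$ near $V$. For small $\delta$, (6.3) and (6.5) show that $\operatorname{div}a_0(x,\nabla U)\to0$ uniformly in $\mathcal K$. Every point of $\mathcal K$ with $\Phi_\infty\ge0$ lies in $V\cup\operatorname{int}S$. Hence the cutoff errors outside $S$ are exponentially small, and (S1) holds.

Since $\nabla\Phi_\infty(0)=\lambda_*e_n$, both $x_n$ and $\Phi_\infty$ decrease at a uniformly positive rate along $\mathbf j_\infty$ in $\mathcal K$. Its flow therefore maps the disc $V\cap S$ onto the front $V\cap\{\Phi_\infty=0\}$ and fixes the rim. Let $\pi$ be this map, extended by the identity to $\partial S$. Thin flow tubes, continued slightly past the front, satisfy (S3), because $k^{-1}\log z\to(2-p)\Phi_\infty$. ∎

The orthotropic energy has a degenerate Hessian and in general is not analytic. It requires different waves.

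**Lemma 6.3.** *In case* (A1)(a) *there is a screen in $B$ with $x_0\in\operatorname{int}E$ and $S\subset Q$.*

*Proof. Step 1. Reduction to two variables.* As is usual for this operator (cf. [1]), we use the dual norm. Write
$$\rho=\|x'\|_{q}=r\sin\theta,\qquad x_n=r\cos\theta,\qquad\omega=x'/\rho.$$
Then $dx=r^{n-1}\sin^{n-2}\theta\,dr\,d\theta\,d\omega$, where $d\omega$ is a fixed measure on the unit sphere of $\|\cdot\|_q$. Let $\tilde W,\tilde a,\tilde A$ be the planar orthotropic energy, its gradient and its Hessian. Put $e_r=(\sin\theta,\cos\theta)$ and $e_\theta=(\cos\theta,-\sin\theta)$.

We have $|\partial_i\rho|^{p-2}\partial_i\rho=\omega_i$. Hence, if $U$ is a function of $(\rho,x_n)$ with planar gradient $\tilde\nabla U$, then for every test function $\varphi$
$$a_0(\nabla U)\cdot\nabla\varphi=\tilde a(\tilde\nabla U)\cdot\big(e_r\partial_r\varphi+r^{-1}e_\theta\partial_\theta\varphi\big).\tag{6.6}$$
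Differentiation in $U$ gives the same reduction for the linearized flux.

For $U=r^{-k}b_1(\theta)$ write $\tilde\nabla U=kr^{-k-1}\eta(\theta)$ and $b_2=\tilde a(\eta)\cdot e_\theta$. The equation becomes
$$b_1'=k\,\eta\cdot e_\theta,\qquad b_2'=\big((p-1)k+p-n\big)\,\tilde a(\eta)\cdot e_r-(n-2)b_2\cot\theta.\tag{6.7}$$
Here $\eta$ is determined by $\eta\cdot e_r=-b_1$ and $\tilde a(\eta)\cdot e_\theta=b_2$. It is continuous in $(\theta,b)$, and $|\eta|^p\asymp\mathcal G:=|b_1|^p+|b_2|^q$. It is of class $C^1$ for $0<\theta<\pi/2$ and $b\ne0$, since there $\tilde A[e_\theta,e_\theta]>0$.

*Step 2. Shooting.* Solve (6.7) with $b(\varepsilon)=(1,0)$, for small $\varepsilon$ and large $k$. The last term in (6.7) does not increase $\mathcal G$, so $\mathcal G'\le Ck\mathcal G$. On $[\varepsilon,\varepsilon+c/k]$ it follows that $b_1\ge1/2$ and $|b_2|\le Ck\theta$. Beyond this interval $\cot\theta\le Ck$. Thus, uniformly in $\varepsilon$,
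$$|b_1'|\le Ck\mathcal G^{1/p},\qquad|b_2'|\le Ck\mathcal G^{1/q},\qquad|(\log\mathcal G)'|\le Ck.\tag{6.8}$$

The point $(b_1\mathcal G^{-1/p},b_2\mathcal G^{-1/q})$ moves on the closed curve $|X|^p+|Y|^q=1$. Parametrize this curve by $\vartheta$, where $d\vartheta=(p-1)Y\,dX-X\,dY$. This form does not vanish on the curve. Then
$$\vartheta'=\frac{(p-1)b_2b_1'-b_1b_2'}{\mathcal G}=(p-1)k\,\frac{\tilde a(\eta)\cdot\eta}{\mathcal G}+O(1/\theta).$$
So $\vartheta'\ge ck$ for $\theta\ge C/k$, while $|\vartheta'|\le Ck$ everywhere by (6.8).

The increment of $\vartheta$ on $[\varepsilon,\pi/2-\varepsilon]$ is therefore comparable to $k$, and it is continuous in $k$. For each large integer $j$, some $k_\varepsilon\asymp j$ gives exactly $j$ turns, so that $b_2(\pi/2-\varepsilon)=0$. Let $\varepsilon\to0$ and apply the Arzelà–Ascoli theorem. We obtain a sequence $k\to\infty$ and solutions satisfying (6.8), with $b(0)=(1,0)$ and $b_2(\pi/2)=0$.

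Extend $U$ evenly in $x_n$. Integration by parts in (6.6) produces no boundary terms, so $\operatorname{div}a_0(\nabla U)=0$ in $\mathbb R^n\setminus\{0\}$.

*Step 3. The screen.* By (6.8), along a subsequence $\mathcal G^{1/(pk)}$ converges uniformly to a positive Lipschitz function $R(\theta)$. The gauge $\varrho=r/R(\theta)$ is Lipschitz and $1$-homogeneous, and $k^{-1}\log|\nabla U|\to-\log\varrho$ locally uniformly. For $0<\tau<1$ put
$$E=\{\varrho\le1\},\qquad S=\{\varrho\le\tau\},\qquad\pi(x)=x/\tau,\qquad\Sigma=\partial E\cap\big(\{x'=0\}\cup\{x_n=0\}\big).$$
Let $U_k=\chi U$, where $\chi\in C_c^\infty(\mathbb R^n\setminus\{0\})$ equals $1$ near $\{\tau\le\varrho\le1\}$. Then (S1) holds. Radial projection maps $\partial E$ onto a sphere in a bi-Lipschitz way and takes $\Sigma$ to the poles and the equator. This gives (S2).

*Step 4. The wave conditions.* For (S3) use thin radial tubes with $s=(\varrho-1)/(1-\tau)$. By symmetry we may assume that $\theta$ stays in the interior of a compact interval $\mathcal I\subset(0,\pi/2)$. There $\tilde A[e_\theta,e_\theta]\asymp|\eta|^{p-2}$, where $\tilde A=\tilde A(\eta)$. Define
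$$z=k^{2-p}r^\lambda\zeta(\theta),\qquad\lambda=(k+1)(p-2)-n+2,\qquad\frac{\zeta'}{\zeta}=-\lambda\frac{\tilde A[e_r,e_\theta]}{\tilde A[e_\theta,e_\theta]},$$
with $\zeta=|\eta|^{2-p}$ at one point of $\mathcal I$.

Apply Lemma 6.1 with $\ell=-e_r$, $m=e_\theta$ and $P_i=k^{-i}b_1^{(i)}$. We have $\eta'/k=\dot\eta+O(|\eta|/k)$, and (6.7) gives $\epsilon=O(|\eta|^{p-1}/k)$. By (6.2),
$$(\log\tilde W(\eta))'=pk\frac{\tilde A[e_r,e_\theta]}{\tilde A[e_\theta,e_\theta]}+O(1).$$
Hence $\zeta\asymp|\eta|^{2-p}$ on $\mathcal I$, and (W1) follows.

The equation for $\zeta$ makes $J$ radial. More precisely, with $d=\det\tilde A/\tilde A[e_\theta,e_\theta]\ge0$,
$$J\cdot\nabla\varphi=\lambda\zeta d\,r^{1-n}\partial_r\varphi,\qquad\kappa=\frac{\lambda^2\zeta d}{kr^n}.$$
Thus $\operatorname{div}J=0$, which is (W2), and (W3) holds with $Y=0$.

It remains to prove (W4), although $\kappa$ vanishes on some rays. Since $\vartheta'\ge ck$, each subinterval of $\mathcal I$ of length $C/k$ contains a zero of $b_1$. At such a zero $\eta$ is parallel to $e_\theta$. By (6.8), within distance $c/k$ of it both Cartesian components of $\eta$ are comparable to $|\eta|$ in modulus. So $\kappa\asymp k$ there.

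Use $(z,\theta,\omega)$ as coordinates. The derivative in $\theta$ at fixed $z,\omega$ satisfies
$$\big|\partial_\theta|_{z,\omega}\,\chi\big|^2=\left|\frac{A[\nabla\theta,\nabla\chi]}{A[\nabla\theta,\nabla\theta]}\right|^2\le CzA[\nabla\chi,\nabla\chi].$$
Extend $\chi$ by zero. On each of the above subintervals, the one-dimensional Poincaré inequality gives
$$\int\chi^2\,d\theta\le C\int\Big(\frac\kappa k\chi^2+\frac z{k^2}A[\nabla\chi,\nabla\chi]\Big)d\theta.$$
On such a subinterval $Z/z$ is constant, and the Jacobian $r^n\sin^{n-2}\theta/(\lambda z)$ varies by a bounded factor. Summing over the subintervals and integrating in $z,\omega$ proves (W4).

Finally, dilate $E$ to a small size and centre it at a point of $Q$ so close to $x_0$ that $x_0\in\operatorname{int}E$ and $E\subset B$. Then choose $\tau$ so small that $S\subset Q$. ∎

## 7. APPROXIMATION THEOREMS

We first show that, up to a small error, any source can be moved into any open subset of a connected set.

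**Theorem 7.1.** *Assume $p>2$ and* (A1)–(A3)*. Let $G\subset\Omega_0$ be open and connected, and let $\mathcal C\subset G$ be open and nonempty. Let $y\in W^{1,p}_{\rm loc}(G)$, $f_0\in W_c^{-1,q}(G)$ and $\varepsilon>0$. Then there are $w\in W^{1,p}_{\rm loc}(G)$, equal to $y$ outside a compact subset of $G$, and $h\in C_c^\infty(\mathcal C)$ such that*
$$\|\mathcal Aw-\mathcal Ay-f_0-h\|_{W^{-1,q}(\mathbb R^n)}<\varepsilon.$$

*Proof.* Call an open set $N\subset G$ *good* if the conclusion holds for all $y$, all $\varepsilon$ and all $f_0\in C_c^\infty(N)$. By mollification it then holds for all $f_0\in W_c^{-1,q}(N)$. The set $\mathcal C$ is good. A union of good sets is good: split $f_0$ by a finite partition of unity and treat the pieces in succession.

Let $G'$ be the largest good set and suppose that $G'\ne G$. By connectedness there are a ball $Q\subset G'$ and a point $x_0\in\partial Q\cap(G\setminus G')$. Take a ball $B\Subset G$ containing $x_0$, and a screen from Lemma 6.2 or 6.3. We show that $\operatorname{int}E$ is good, which contradicts $x_0\notin G'$.

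Let $f_0\in C_c^\infty(\operatorname{int}E)$. After a compactly supported change of $y$, arbitrarily small in $W^{1,p}$, we may assume that $y$ is Lipschitz on $\overline B$. Write $f_0=\operatorname{div}H$ with $H$ bounded. The field
$$a(x,\eta)-a(x,\nabla y(x))-H(x)$$
satisfies (A1)–(A3) on $B$, and $y$ solves its homogeneous equation in $B\setminus E$. By Lemma 5.4 there are $w_k$ with $\mathcal Aw_k=\mathcal Ay+f_0$ in $B\setminus S$ and $w_k\to y$ in $W^{1,p}_{\rm loc}(B\setminus E)$.

Put $\hat w_k=y+\chi(w_k-y)$, where $\chi\in C_c^\infty(B)$ equals $1$ near $E$. Then
$$\mathcal A\hat w_k=\mathcal Ay+f_0+f_k+r_k.$$
Here $f_k$ is supported in $S$, while $r_k$ is supported in a fixed compact subset of $B\setminus E$ and tends to zero in $W^{-1,q}$. Fix a large $k$. Since $S\subset Q$ and $Q$ is good, we may apply the conclusion to $\hat w_k$ and $-f_k$. This proves that $\operatorname{int}E$ is good. ∎

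We can now prove the main result.

**Theorem 7.2.** *Assume $p>2$ and* (A1)–(A3)*. Let $\Omega\subset\Omega_0$ be any open set, let $K\subset\Omega$ be compact, and let $f\in W^{-1,q}_{\rm loc}(\Omega)$. The following are equivalent.*

1. *No component of $\Omega\setminus K$ is relatively compact in $\Omega$.*
2. *Every solution of $\mathcal Ay=f$ near $K$ is the limit, in $W^{1,p}$ of some neighbourhood of $K$, of solutions of $\mathcal Aw=f$ in $\Omega$.*

*If moreover $f\in L^s_{\rm loc}(\Omega)$ with $s>\max(1,n/p)$, the convergence in* (2) *is uniform on $K$.*

*Proof.* Assume (1), and fix an open set $\Omega'$ with $K\subset\Omega'\Subset\Omega$. Using a cutoff, extend $y$ from a smaller neighbourhood of $K$ to $\Omega$. Take $\chi\in C_c^\infty(\Omega)$ equal to $1$ on $\Omega'$. Then $f_0=\chi(f-\mathcal Ay)$ has compact support in $\Omega\setminus K$.

This support meets finitely many components of $\Omega\setminus K$, and each of them has a point outside $\overline{\Omega'}$. In each component choose a relatively compact connected open set containing such a point and the corresponding part of the support. These sets miss a fixed neighbourhood $N\subset\Omega'$ of $K$. Apply Theorem 7.1 in each of them, with $\mathcal C$ outside $\overline{\Omega'}$.

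We obtain $w$, equal to $y$ on $N$, with $\|\mathcal Aw-f\|_{W^{-1,q}(\Omega')}$ arbitrarily small. By (3.3), the exact solution in $\Omega'$ with the boundary values of $w$ is arbitrarily close to $y$ in $W^{1,p}(N)$.

Now exhaust $\Omega$ by compact sets $K_j$ satisfying (1), with $K_0=K$ and $K_j\subset\operatorname{int}K_{j+1}$. Such sets are obtained by filling in the relatively compact components of the complement. Approximate a solution near $K_j$ by a solution near $K_{j+1}$, with error $2^{-j}\varepsilon$. The resulting sequence converges in $W^{1,p}_{\rm loc}(\Omega)$ to a solution. This proves (2). Uniform convergence follows from (P1).

Conversely, let $G\Subset\Omega$ be a component of $\Omega\setminus K$. Choose $h\in C_c^\infty(G)$ with $\int h=1$, and solve $\mathcal Ay=f+h$ in a neighbourhood of $K\cup G$. Given a small neighbourhood $N$ of $K$, take $\chi\in C_c^\infty(N\cup G)$ equal to $1$ near $\overline G$. The functional $w\mapsto\int a(x,\nabla w)\cdot\nabla\chi$ is continuous on $W^{1,p}(N)$. It equals $-\langle f,\chi\rangle$ on solutions in $\Omega$, and $-\langle f,\chi\rangle-1$ at $y$. So (2) fails. ∎

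## 8. APPLICATION AND FINAL REMARKS

We return to the data of Section 2 and suppose that

$$\Omega\setminus\overline{\mathcal D}\text{ is connected},\qquad f\in L^s(\Omega)\text{ for some }s\ge q\text{ with }s>n/p.\tag{8.1}$$

For $n\le4$ the second condition holds for every $f\in L^q(\Omega)$, because $pq>4$.

**Theorem 8.1.** *Assume $p>2$,* (A1)–(A3) *and* (8.1)*. Let $\mathcal Ay=f$ near $\overline{\mathcal D}$, and let $\varepsilon>0$. Then there are a control $u$, with $u-v^*$ bounded and vanishing off $\Gamma$, and a corresponding solution $w$ of* (2.1) *such that*
$$\|w-y\|_{W^{1,p}(\mathcal D)}+\|w-y\|_{L^\infty(\mathcal D)}<\varepsilon.$$

*Proof.* Using a cutoff, we may assume that $y\in W^{1,p}(\mathbb R^n)$ has compact support in $\Omega$. Define $\mathcal F(w)\in W^{1,p}(\Omega)^*$ by
$$\langle\mathcal F(w),\varphi\rangle=\int_\Omega\big(a(x,\nabla w)\cdot\nabla\varphi+f\varphi\big)-\int_{\partial\Omega}v^*\varphi.$$
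This functional, for $w=y$, vanishes near the closure of some neighbourhood $N\Subset\Omega$ of $\overline{\mathcal D}$. By the Hahn–Banach theorem, $C_c^\infty(\Omega)$ is dense in $W^{1,p}(\Omega)^*$. Multiplying by a fixed cutoff, we find for each $\delta>0$ a function $f_0\in C_c^\infty(\Omega\setminus\overline N)$ with $\|\mathcal F(y)-f_0\|<\delta$.

Take a small ball $B\Subset\Omega_0$ centred on $\Gamma$, disjoint from $N$, with $\overline B\cap\partial\Omega\subset\Gamma$. Take also a connected open set $G_0\Subset\Omega\setminus\overline{\mathcal D}$ containing $\partial N$. Then $G=(\Omega\setminus\overline N)\cup G_0\cup B$ is connected and misses a fixed neighbourhood of $\overline{\mathcal D}$. Theorem 7.1, with $\mathcal C=B\setminus\overline\Omega$, gives $\hat w$, equal to $y$ outside a compact subset of $G$, such that
$$\mathcal A\hat w-\mathcal Ay=f_0+h+r,\qquad\|r\|_{W^{-1,q}}<\delta.$$

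Let $\varphi\in W^{1,p}(\Omega)$ have zero trace on $\Gamma$. It has an extension $\tilde\varphi\in W^{1,p}(\mathbb R^n)$ which vanishes on $B\setminus\Omega$ and satisfies $\|\tilde\varphi\|\le C\|\varphi\|$. Testing with this extension gives
$$|\langle\mathcal F(\hat w),\varphi\rangle|=|\langle\mathcal F(y)-f_0,\varphi\rangle-\langle r,\tilde\varphi\rangle|\le C\delta\|\varphi\|.$$
By the Hahn–Banach theorem and reflexivity, there is $u_0\in L^\infty(\Gamma)$ with $\|\mathcal F(\hat w)-u_0\|\le C\delta$. Adding a constant of size $O(\delta)$ to $u_0$ on $\Gamma$, we make $\mathcal F(\hat w)-u_0$ vanish on constants.

Then (2.1) is solvable for $u=v^*+u_0$. Its solution $w$ with the same mean as $\hat w$ satisfies $\|w-\hat w\|_{W^{1,p}(\Omega)}^{p-1}\le C\delta$. Since $\hat w=y$ on a fixed neighbourhood of $\overline{\mathcal D}$, letting $\delta\to0$ and using (P1) completes the proof. ∎

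Define
$$\beta_0=\inf\big\{\|y-\xi\|_{L^\infty(\mathcal D)}:\ \mathcal Ay=f\text{ in a neighbourhood of }\overline{\mathcal D}\big\}\in[0,\infty].$$
This number involves only the data near $\overline{\mathcal D}$. It does not depend on $\Omega$, $\Gamma$ or $v^*$.

**Theorem 8.2.** *Assume $p>2$,* (A1)–(A3) *and* (8.1)*. If $\beta<\beta_0$, problem* (2.1)–(2.3) *has no admissible pair for any $\alpha$. If $\beta>\beta_0$, then for all sufficiently large $\alpha$ it is regular and has a $\Lambda_w$-efficient solution.*

*Proof.* The first assertion follows from the definition of $\beta_0$. For $\beta>\beta_0$, Theorem 8.1 gives a pair which is admissible for all large $\alpha$.

Suppose that $\Xi\neq\emptyset$, and let $(u_j,y_j)\in\Xi$. A subsequence of $u_j$ converges weakly in $L^q(\partial\Omega)$. By compactness of the trace it converges strongly in $W^{1,p}(\Omega)^*$. Then $\nabla y_j$ is Cauchy in $L^p$ by (A3), and the state constraint bounds the means of $y_j$. A further subsequence of $y_j$ therefore converges strongly in $W^{1,p}(\Omega)$, and the limit pair is admissible.

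Hence $I(\Xi)$ is norm compact, and in particular weakly closed. Any minimizer of $\int_\Omega I(u,y)\,dx$ over $\Xi$ is $\Lambda_w$-efficient. ∎

We close with the limits of these results. Theorem 8.2 makes no assertion for $\beta=\beta_0$, and the proof gives no explicit bound on the required $\alpha$. The condition $p>2$ enters through the growth of the conductivity $|\nabla U_k|^{p-2}$, which creates the drift. At $p=2$ the drift disappears, and (1.1) becomes Poisson's equation, to which the linear theory [8, 9] applies. We have not treated $1<p<2$, or non-analytic principal parts other than the orthotropic one.
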